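\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RmbC}{\mathrm{RmbC}}
\newcommand{\RC}{\mathrm{RC}_1^{i2}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\ax}[1]{\mathrm{#1}}
\newcommand{\ca}[1]{\mathrm{ca}_{#1}}
\newcommand{\cmp}{{\sim}}
\newcommand{\con}{{\circ}}
\newcommand{\inc}{{\bullet}}

\title{Paraconsistency under replacement: Undecidability and limits for witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\RmbC$ is the basic self-extensional Logic of Formal Inconsistency. Coniglio and Mallea determined which pairs from a list of fourteen principal axioms keep it paraconsistent. Their witnesses to paraconsistency are finite algebras and, for one pair, an infinite powerset algebra.

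We study how far this classification extends to arbitrary axioms. Take as base $\RmbC$ with any set of principal axioms other than the three binary propagation axioms. It is then $\Pi^0_1$-complete whether one further axiom preserves paraconsistency, even if that axiom is a two-variable theorem of Cila, the presentation of da Costa's $C_1$ with a primitive consistency operator. Over each such base, one axiom yields a paraconsistent logic with no atomic or $\sigma$-complete witness. Another yields a paraconsistent logic that has a powerset witness if and only if the continuum hypothesis holds. Over $\RmbC$ and $\RmbC(\ax{ci},\ax{cl},\ca\wedge)$, the size of the least finite witness has no computable bound.

In contrast, over Coniglio and Mallea's logic $\RC$, one four-element algebra settles the question for every axiom. We also classify the $64$ bases formed from the six characteristic axioms of Cila: $37$ are explosive, the problem is \textsf{coNP}-complete over $2$, and it is undecidable over the other $25$.
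\end{abstract}

\section{Introduction}

Logics of Formal Inconsistency (LFIs) tolerate contradictions and use a consistency operator $\con$ to mark the formulas that behave classically~\cite{CC}. Most of them do not allow the replacement of equivalent formulas. Carnielli, Coniglio and Fuenmayor~\cite{CCF} added replacement to the basic LFI and obtained the paraconsistent logic $\RmbC$. Replacement is costly, however. Axioms that are harmless without it, such as those of da Costa's $C_1$, may make contradictions explosive in its presence.

Coniglio and Mallea~\cite{CM} analyzed this effect for all pairs of fourteen principal axioms. Six pairs are explosive. Every other pair has a finite paraconsistent model, except for the two double negation laws. That pair has no such model, but it has one on $\wp(\mathbb Z)$, due to Coniglio, Figallo and Testa~\cite{CFT}. Coniglio and Mallea also ask how much of $C_1$ can be kept under replacement, and they propose a paraconsistent fragment $\RC$.

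We ask whether such a classification is possible when the added axiom is arbitrary, and whether the same kinds of models suffice. There are three groups of results.

First, we interpret an arbitrary finite set $E$ of equations for Boolean algebras with extra operations by a single axiom $\psi_E$. The axiom preserves paraconsistency exactly when $E$ has a nontrivial model (Theorem~\ref{thm:interpretation}). This holds over three families of bases, one of which consists of all sets of principal axioms without binary propagation. Over these bases, preservation of paraconsistency is undecidable, even for theorems of $C_1$ in its presentation Cila (Theorem~\ref{thm:undecidable}). Moreover, the finite obstruction of~\cite{CM} has much stronger forms. A paraconsistent extension may have no paraconsistent model that is atomic or $\sigma$-complete (Theorem~\ref{thm:atomless}). Whether it has one on a powerset may be independent of ZFC (Corollary~\ref{cor:CH}).

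Second, we give a lower bound for finite-model search. Over a fourth family of bases, which includes $\RmbC$ itself, no algorithm separates the explosive axioms from those with a finite paraconsistent model (Theorem~\ref{thm:finite}).

Third, we show that the classification does extend to all axioms over $\RC$, where a four-element algebra from~\cite{CM} decides every case (Theorem~\ref{thm:RC}). Together with the lower bounds, a similar argument determines the complexity of the problem over every base formed from the six characteristic axioms of Cila (Theorem~\ref{thm:cila}).

The closest earlier results outside paraconsistent logic concern modal logic. Undecidable properties of modal calculi are treated in~\cite{CZ}, and simulations of several operators by one in~\cite{KW}. Thomason gave a consistent tense logic without frames~\cite{Th72} and reduced second-order logic to modal consequence~\cite{Th75}. Venema constructed atomless varieties~\cite{Ven}, and Ding and Holliday gave simple consistent congruential logics without neighborhood frames~\cite{DH}. We borrow these ideas in Section~\ref{sec:limits}, along with McKenzie's translation of first-order sentences into equations~\cite{McK}. Our positive results are analogues of Makinson's theorem~\cite{Mak}.

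What is new is the interpretation inside LFIs. Over most of our bases, $\{0,1\}$ is a subalgebra of every model, so there are no constants with which to write an encoding. Negation may also be forced to be an involution. Finally, \emph{every} contradictory element must recover the whole encoded structure, since the subalgebra it generates is already a paraconsistent model.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:interpretation} proves the interpretation theorem, and Section~\ref{sec:limits} draws its consequences. Section~\ref{sec:finite} deals with finite models, and Section~\ref{sec:classification} with $\RC$ and the subsystems of Cila. Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{The logic $\RmbC$ and its algebras}

Formulas are built with $\wedge,\vee,\to,\neg,\con$. The logic mbC is positive classical logic with the schemas $\alpha\vee\neg\alpha$ and $\con\alpha\to(\alpha\to(\neg\alpha\to\beta))$. The logic $\RmbC$ adds the rules that lead from a theorem $\alpha\leftrightarrow\beta$ to $\neg\alpha\leftrightarrow\neg\beta$ and to $\con\alpha\leftrightarrow\con\beta$.

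A \emph{BALFI} is a Boolean algebra with unary operations $\neg,\con$ such that $a\vee\neg a=1$ and $a\wedge\neg a\wedge\con a=0$. We write $\cmp$ for Boolean complement and $\oplus$ for symmetric difference, and we put
\[
t(a)=a\wedge\neg a,\qquad \Box a=\cmp\neg a,\qquad \Diamond a=\neg\cmp a .
\]
Thus $\neg a=\cmp a\vee t(a)$, and $a$ is the disjoint join of $\Box a$ and $t(a)$. We call $a$ \emph{classical} if $t(a)=0$, that is, if $\neg a=\cmp a$. As in~\cite{CM}, $K$ is the class of BALFIs in which $\neg=\cmp$ and $\con$ is constantly $1$.

The formula $\bot=p\wedge\neg p\wedge\con p$ always has value $0$, so all Boolean operations are definable. We identify a finite set of equations with the conjunction of the corresponding biconditionals. If the equations use only $\neg$ and Boolean operations, the validity of this formula in a BALFI does not depend on $\con$.

\subsection{Principal axioms}

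The fourteen \emph{principal axioms} of~\cite{CM} have the following algebraic forms, where $\#\in\{\wedge,\vee,\to\}$:
\[
\begin{array}{llllll}
(\ax{ciw}) & \con a\vee t(a)=1 \quad& (\ax{ci}) & \neg\con a\le t(a) \quad& (\ax{cl}) & \neg t(a)\le\con a\\
(d1) & \con a\vee a=1 & (i1) & \neg\con a\le a & (\ax{ce}) & a\le\neg\neg a\\
(d2) & \con a\vee\neg a=1 & (i2) & \neg\con a\le\neg a & (\ax{cf}) & \neg\neg a\le a\\
(\ax a_\circ) & \con\con a=1 & (\ax a_\neg) & \con a\le\con\neg a & (\ca\#) & \con a\wedge\con b\le\con(a\# b).
\end{array}
\]
For a possibly empty set $Ax$ of these axioms, $\RmbC(Ax)$ is the corresponding extension, and $\mathsf{BI}(Ax)$ is its class of BALFIs. The logic Cila is mbC, without the replacement rules, extended by
\[
\mathcal C=\{\ax{ci},\ax{cl},\ax{cf},\ca\wedge,\ca\vee,\ca\to\}.
\]
The logic $\RC$ is $\RmbC(\ax{cf},i2,\ca\wedge,\ca\vee,\ca\to,\ax a_\circ,\ax a_\neg)$.

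\begin{lemma}\label{lem:ciw}
Each of $(\ax{ci})$ and $(\ax{cl})$ implies $\con a=\cmp t(a)$. If this identity holds, then $(\ax{ci})$ says that every $\con a$ is classical, and $(\ax{cl})$ says that every $t(a)$ is classical. Together they imply $(\ax{ciw})$, $(d1)$, $(d2)$, $(i1)$, $(i2)$ and $(\ax a_\circ)$.
\end{lemma}

\begin{proof}
We always have $\con a\le\cmp t(a)$. Under $(\ax{ci})$, $\cmp\con a\le\neg\con a\le t(a)$. Under $(\ax{cl})$, $\cmp t(a)\le\neg t(a)\le\con a$. The other claims follow by substitution, using $t(a)\le a$ and $t(a)\le\neg a$.
\end{proof}

Our lower bounds apply to the subsets of the following four sets:
\begin{align*}
\mathcal A_1&=\{\ax{ciw},\ax{ci},\ax{cl},d1,d2,i1,i2,\ax{ce},\ax{cf},\ax a_\circ,\ax a_\neg\},\\
\mathcal A_2&=\{\ax{ce},\ax{cf},\ax a_\circ,\ax a_\neg,\ca\wedge,\ca\vee,\ca\to\},\\
\mathcal A_3&=\{d1,i1,\ax{ce},\ax{cf},\ax a_\circ,\ca\wedge,\ca\vee\},\\
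\mathcal A_4&=\{\ax{ciw},\ax{ci},\ax{cl},d1,d2,i1,i2,\ax a_\circ,\ca\wedge\}.
\end{align*}
The set $\mathcal A_1$ consists of all principal axioms except the three $(\ca\#)$.

\subsection{The paraconsistency problem}

We write $\RmbC(Ax)+\psi$ for the extension by all substitution instances of $\psi$. The Lindenbaum--Tarski argument of~\cite{CCF} shows that this logic is sound and complete for the members of $\mathsf{BI}(Ax)$ that validate $\psi$. It is \emph{explosive} if it proves $(p\wedge\neg p)\to p'$ for distinct variables $p,p'$, and \emph{paraconsistent} otherwise.

\begin{definition}
A \emph{witness} for a logic is a BALFI that validates it and has a non-classical element. We put
\[
\Par(Ax)=\{\psi:\RmbC(Ax)+\psi\text{ is paraconsistent}\}.
\]
\end{definition}

By completeness, a logic is paraconsistent if and only if it has a witness. Since proofs can be enumerated, $\Par(Ax)$ is a $\Pi^0_1$ set. The neighborhood frames of~\cite{CCF} correspond to the BALFIs on powerset algebras.

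All axioms constructed below are valid in $K$. The next lemma shows that they may therefore be taken to be theorems of Cila.

\begin{lemma}\label{lem:disguise}
From a formula $\psi$ valid in $K$ one can compute a theorem $\hat\psi$ of Cila, in the same variables, such that $\RmbC$ proves $\psi\leftrightarrow\hat\psi$.
\end{lemma}

\begin{proof}
Build $\bot$ from a variable of $\psi$. Let $\hat\chi$ result from $\chi$ by replacing each variable $p$ with $(p\to\bot)\to\bot$. Then $\psi$ and $\hat\psi$ have the same value under every valuation in every BALFI.

Now reason in Cila. Axiom $(\ax{ci})$ gives $(\ax{ciw})$. From $(\ax{ciw})$ we get $\con\alpha\vee\alpha$, and in particular $\con\bot$. Together with $(\ax{ci})$ and $(\ax{cf})$, it also gives $\con\con\alpha$ and $\con\alpha\to\con\neg\alpha$. Either $\con(\alpha\to\bot)$ or $\alpha\to\bot$ holds. In the second case $\con\alpha$ holds, and $(\ca\to)$ again yields $\con(\alpha\to\bot)$. So $\con\hat p$ is a theorem, and by induction so is every $\con\hat\chi$. Hence $\neg\hat\chi$ is provably equivalent to $\hat\chi\to\bot$.

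A second induction shows that $\hat\chi$ is provably equivalent to the formula obtained from $\chi$ by reading $\neg\beta$ as $\beta\to\bot$ and $\con\beta$ as $\bot\to\bot$. For $\chi=\psi$, this formula is an instance of a classical tautology.
\end{proof}

A \emph{semigroup quasi-identity} is a statement
\begin{equation}\label{eq:q}
q:\qquad u_1=v_1\ \&\ \cdots\ \&\ u_l=v_l\ \Longrightarrow\ u=v,
\end{equation}
where the $u_i,v_i,u,v$ are nonempty words in letters $g_1,\dots,g_m$. It is \emph{valid} if it holds in all semigroups.

\begin{theorem}[Post~\cite{Post}; Gurevich~\cite{Gur}, see also~\cite{GL}]\label{thm:word}
The set of valid semigroup quasi-identities is $\Sigma^0_1$-complete. No decidable set contains it and is disjoint from the set of quasi-identities that fail in some finite semigroup.
\end{theorem}

\section{Interpreting equational theories by a single axiom}\label{sec:interpretation}

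Fix operation symbols $f_3,\dots,f_m$ of arities $r_j\ge1$. The indices $1$ and $2$ are reserved, and a constant can be written as $f_j(0)$. Let $E$ be a finite set of equations in these symbols and the Boolean operations. A \emph{model} of $E$ is a Boolean algebra with arbitrary operations $f_j$ that satisfy $E$. It is \emph{nontrivial} if $0\ne1$.

\subsection{The axiom}

For $1\le j\le m$, define the terms
\[
\partial x=\Diamond x\wedge\cmp\Box x,\qquad
\lambda_j(x)=x\vee(\Diamond^{j+2}x\wedge\cmp\Diamond^{j+1}x),\qquad
k(x)=\partial\lambda_1(x)\wedge\partial\lambda_2(x).
\]
The interval below $k(p)$ will carry a model of $E$. To evaluate $f_j$, we apply $\lambda_j$ repeatedly and write one argument into this interval at each step. Precisely, for $j\ge3$ put
\begin{equation}\label{eq:F}
x_0=p,\qquad x_i=\bigl(\lambda_j(x_{i-1})\wedge\cmp k(p)\bigr)\vee\bigl(y_i\wedge k(p)\bigr)\quad(1\le i\le r_j),
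\end{equation}
and let $F_j(p;y_1,\dots,y_{r_j})=k(p)\wedge\partial x_{r_j}$.

For an element $a$ of a BALFI $\mathbf A$, let $\mathbf A_a$ be the Boolean algebra $[0,k(a)]$ with the operations $F_j(a;\cdot)$. Given a term $s$ in the language of $E$ and a new variable $p$, form $s^p$ as follows. Replace each variable $y$ by $y\wedge k(p)$, the constant $1$ by $k(p)$, complement by complement relative to $k(p)$, and $f_j$ by $F_j(p;\cdot)$. Then $\mathbf A_a$ satisfies $s=s'$ if and only if $\mathbf A$ satisfies $s^p=s'^p$ whenever $p$ has value $a$.

\begin{definition}
The axiom $\psi_E$ consists of the equations $s^p=s'^p$, for $s=s'$ in $E$, together with
\begin{equation}\label{eq:guard}
t(p)\wedge t(p\oplus k(p))=0 .
\end{equation}
\end{definition}

\subsection{The interpretation theorem}

\begin{theorem}[Interpretation]\label{thm:interpretation}
Let $Ax$ be a subset of $\mathcal A_1$, $\mathcal A_2$ or $\mathcal A_3$.
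\begin{enumerate}
\item[(a)] The axiom $\psi_E$ is valid in $K$.
\item[(b)] If a BALFI $\mathbf A$ validates $\psi_E$ and $a$ is not classical, then $\mathbf A_a$ is a nontrivial model of $E$.
\item[(c)] If $\mathbf C$ is a nontrivial model of $E$, then for some set $\Omega$ the Boolean algebra $C\times\wp(\Omega)$ carries a witness for $\RmbC(Ax)+\psi_E$.
\end{enumerate}
In particular, $\psi_E\in\Par(Ax)$ if and only if $E$ has a nontrivial model.
\end{theorem}

\begin{proof}
(a) In $K$, both $t$ and $k$ vanish, and every $s^p$ lies below $k(p)$.

(b) The algebra $\mathbf A_a$ satisfies $E$ by construction. If $k(a)=0$, then \eqref{eq:guard} gives $t(a)=0$.

(c) We arrange copies of the chain of half-lines used in~\cite{CFT} in a tree. The term $\lambda_j$ will pass from a copy to one of its children. Each copy records the arguments written on the way to it.

A \emph{letter} is a triple $(n,j,y)$ with $n\in\mathbb Z$, $j\in\{\pm1,\dots,\pm m\}$ and $y\in C$. Let $U$ be the set of finite words of letters, and let $\Omega=(U\times\mathbb Z)\cup\{\ell,r\}$, where $\ell,r$ are two further points. Put $H_n=\{i\in\mathbb Z:i\le n\}$ and
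\[
H_n^{j}=H_n\cup\{n+j+2\},\qquad H_n^{-j}=H_n\setminus\{n-j-1\}\qquad(1\le j\le m).
\]
The set $H_n^j$ is a half-line followed by a gap of length $j+1$ and one point. The set $H_n^{-j}$ is a half-line followed by a gap of length one and $j+1$ points. Hence these sets are pairwise distinct, and none is a half-line.

For $u\in U$ and $n\in\mathbb Z$, let $X_{u,n}\subseteq\Omega$ contain $\ell$ and omit $r$. Its \emph{section} $\{i:(w,i)\in X_{u,n}\}$ at a word $w$ is
\[
\begin{cases}
H_n & \text{if } w=u,\\
H_{n'}^{j} & \text{if } w(n',j,y)\text{ is a prefix of }u\text{ for some }y\text{ (possibly $u$ itself)},\\
H_0 & \text{otherwise.}
\end{cases}
\]
We attach two elements $y_u,o_u\in C$ to $u$. Both are $0$ for the empty word. If $u$ ends with $(n,j,y)$, then:
\begin{itemize}
\item $y_u=y$ if $j>0$, and $y_u=\cmp y$ if $j<0$;
\item $o_u=1$ if $|j|\le2$;
\item if $|j|\ge3$, then $o_u$ is $f_{|j|}$ applied to the third components of the last $r_{|j|}$ letters of $u$, in their order (and $o_u=0$ if $u$ is too short).
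\end{itemize}
In $A=C\times\wp(\Omega)$, define
\[
a_{u,n}=\begin{cases}
(y_u\wedge\cmp o_u,\ X_{u,n}) & \text{if } n<0,\\
(y_u,\ X_{u,0}) & \text{if } n=0,\\
(y_u\vee o_u,\ X_{u,n}) & \text{if } n>0.
\end{cases}
\]
Thus $a_{u,n-1}\le a_{u,n}$, and the second coordinates of these two elements differ exactly at $(u,n)$.

\medskip\noindent
\textbf{Fact 1:} The elements $a_{u,n}$ and $\cmp a_{u,n}$ are pairwise distinct.

\smallskip\noindent
\emph{Proof of Fact 1:} The point $\ell$ distinguishes the first kind from the second. Suppose that $a_{u,n}=a_{u',n'}$. If $u=u'$, the sections at $u$ give $n=n'$. Otherwise, let $w$ be the longest common prefix of $u$ and $u'$. If $w$ is one of the two words, then exactly one of the two sections at $w$ is a half-line, which is impossible.

So $u$ and $u'$ continue from $w$ with different letters. The sections at $w$ show that these letters are $(i,j,y)$ and $(i,j,y')$ with $y\neq y'$. The section of $X_{u',n'}$ at $w(i,j,y)$ is $H_0$. Hence so is that of $X_{u,n}$, which forces $u=w(i,j,y)$ and $n=0$. Symmetrically, $u'=w(i,j,y')$ and $n'=0$. But then the first coordinates $y_u$ and $y_{u'}$ differ. This proves Fact 1.

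\medskip
Call the elements in Fact 1 \emph{special}. Define
\[
\neg a_{u,n}=\cmp a_{u,n-1},\qquad \neg\cmp a_{u,n}=a_{u,n+1},\qquad \neg b=\cmp b\ \text{ for non-special } b .
\]
Then $b\vee\neg b=1$ and $\neg\neg b=b$ for all $b$. Furthermore,
\[
\Box a_{u,n}=a_{u,n-1},\quad \Diamond a_{u,n}=a_{u,n+1},\quad
\Box\cmp a_{u,n}=\cmp a_{u,n+1},\quad \Diamond\cmp a_{u,n}=\cmp a_{u,n-1}.
\]
The second coordinates of $t(a_{u,n})$ and $t(\cmp a_{u,n})$ are $\{(u,n)\}$ and $\{(u,n+1)\}$, respectively. So the special elements are exactly the non-classical ones.

\medskip\noindent
\textbf{Fact 2:} For each $i\in\{1,2,3\}$, some operation $\con$ makes $A$ a member of $\mathsf{BI}(\mathcal A_i)$.

\smallskip\noindent
\emph{Proof of Fact 2:} Axioms $(\ax{ce})$ and $(\ax{cf})$ already hold. Note that a special element contains exactly one of $\ell,r$, whereas $t(b)$ contains neither.

For $\mathcal A_1$, put $\con b=\cmp t(b)$. Neither $t(b)$ nor $\con b$ is special, so Lemma~\ref{lem:ciw} applies. Axiom $(\ax a_\neg)$ follows from $t(\neg b)=t(b)$.

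For $\mathcal A_2$, put $\con b=1$ for $b\in\{0,1\}$, and $\con b=0$ otherwise. The elements $0,1$ are classical, and $\{0,1\}$ is closed under all the operations. This gives the BALFI equations and the remaining axioms of $\mathcal A_2$.

For $\mathcal A_3$, let $e=(1,U\times\mathbb Z)$. Put $\con b=1$ if $b$ contains both $\ell$ and $r$, and $\con b=\cmp(b\wedge e)$ otherwise. Then $t(b)\le\cmp\con b\le b$, which gives a BALFI satisfying $(d1)$. Every $\con b$ contains both points and is therefore classical. This gives $(\ax a_\circ)$ and $(i1)$. If $b\wedge c$ omits one of the two points, then so does $b$ or $c$. If $b\vee c$ omits one, then so do both. In each case the corresponding propagation axiom follows from the definition of $\con$. This proves Fact 2.

\medskip\noindent
\textbf{Fact 3:} If $b$ is special, then $k(b)=(1,\emptyset)$ and $\mathbf A_b\cong\mathbf C$. Otherwise $k(b)=0$.

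\smallskip\noindent
\emph{Proof of Fact 3:} If $b$ is not special, neither is $\cmp b$. Then $\Box b=\Diamond b=\lambda_j(b)=b$, and so $k(b)=0$.

On second coordinates, $\lambda_j$ adds the point $(u,n+j+2)$ to $a_{u,n}$, and it adds the point $(u,n-j-1)$ to $\cmp a_{u,n}$. Hence, for any $y\in C$, setting the first coordinate of $\lambda_j(b)$ to $y$ produces
\begin{equation}\label{eq:step}
a_{u(n,j,y),0}\ \text{ if } b=a_{u,n},\qquad\qquad \cmp a_{u(n,-j,y),0}\ \text{ if } b=\cmp a_{u,n}.
\end{equation}
In particular, $\lambda_j(b)$ itself has this form. For every word $w$,
\begin{equation}\label{eq:read}
\partial a_{w,0}=\partial\cmp a_{w,0}=\bigl(o_w,\{(w,0),(w,1)\}\bigr).
\end{equation}
The words belonging to $\lambda_1(b)$ and $\lambda_2(b)$ are different, and both have $o_w=1$. Thus $k(b)=(1,\emptyset)$.

Consequently, each step of \eqref{eq:F} is a step \eqref{eq:step}. After $r_j$ steps we reach $a_{w,0}$ or $\cmp a_{w,0}$, where the last $r_j$ letters of $w$ have second component $\pm j$ and carry the arguments in order. By \eqref{eq:read},
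\[
F_j\bigl(b;(y_1,\emptyset),\dots,(y_{r_j},\emptyset)\bigr)=\bigl(f_j(y_1,\dots,y_{r_j}),\emptyset\bigr).
\]
This proves Fact 3.

\medskip
By Fact 3, every $\mathbf A_b$ satisfies $E$. It remains to check \eqref{eq:guard}. This is clear unless $b$ and $b'=b\oplus k(b)$ are both special. In that case they have the same second coordinate and complementary first coordinates. Hence the first coordinate of $t(b)\wedge t(b')$ is $0$. Since $\mathbf C$ is nontrivial, $b\ne b'$. So $b,b'$ are $a_{u,n},a_{u',n'}$, or the complements of these, with $(u,n)\neq(u',n')$. The second coordinates of $t(b)$ and $t(b')$ are then different singletons. Therefore $t(b)\wedge t(b')=0$.
\end{proof}

\section{Undecidability and limits for infinite witnesses}\label{sec:limits}

\subsection{Undecidability}

\begin{theorem}\label{thm:undecidable}
Let $Ax$ be a subset of $\mathcal A_1$, $\mathcal A_2$ or $\mathcal A_3$. Then $\Par(Ax)$ is $\Pi^0_1$-complete, even when restricted to theorems of Cila in two variables.
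\end{theorem}

\begin{proof}
Let $q$ be as in \eqref{eq:q}. Regard its letters as unary operations and its words as composites, read from left to right. Add a constant $c$ and a unary operation $d$. Let $E$ consist of
\[
u_i(y)=v_i(y)\quad(1\le i\le l),\qquad d(0)=0,\qquad d\bigl(u(c)\oplus v(c)\bigr)=1 .
\]
If $q$ is valid, it holds in the semigroup of self-maps of any model of $E$. Then $u(c)=v(c)$, and the model is trivial.

Suppose that $q$ fails in a semigroup $S$ at elements $\bar g_1,\dots,\bar g_m$. Let $S^1$ be $S$ with an identity adjoined. On $\wp(S^1)$, put $g_j(Y)=Y\bar g_j$ and $c=\{1\}$, and let $d$ send $\emptyset$ to itself and every other set to $S^1$. This is a nontrivial model of $E$.

By Theorem~\ref{thm:interpretation}, $\psi_E\in\Par(Ax)$ if and only if $q$ is not valid. The only variables of $\psi_E$ are $p$ and $y$. Now apply Theorem~\ref{thm:word} and Lemma~\ref{lem:disguise}.
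\end{proof}

Every principal axiom belongs to $\mathcal A_1$ or $\mathcal A_2$. So the classification of pairs in~\cite{CM} cannot be extended effectively to pairs with one arbitrary member.

\begin{corollary}
For each of the fourteen principal axioms, it is undecidable which formulas form an explosive pair with it over $\RmbC$.
\end{corollary}

\subsection{Paraconsistency without atomic or complete witnesses}

Coniglio and Mallea show that $\RmbC(\ax{ce},\ax{cf})$ has no finite witness, although it has one on a countable set's powerset. With one further axiom, all powerset witnesses can disappear.

\begin{theorem}\label{thm:atomless}
There is a theorem $\psi$ of Cila such that, for every subset $Ax$ of $\mathcal A_1$, $\mathcal A_2$ or $\mathcal A_3$, the logic $\RmbC(Ax)+\psi$ is paraconsistent but has no atomic witness and no $\sigma$-complete witness. In particular, it is incomplete for neighborhood semantics.
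\end{theorem}

\begin{proof}
Take unary operations $s,s',h,d$ and a constant $c$. Let $E$ say that $s$ is a Boolean automorphism with inverse $s'$, that $c\le s(c)$, that $d(0)=0$, and that
\begin{gather}
y\le d(y\wedge h(y))\wedge d(y\wedge\cmp h(y)),\label{eq:split}\\
d\Bigl((y\wedge s(y))\vee(y\oplus s^2(y))\vee(s(c)\wedge\cmp c\wedge\cmp y)\Bigr)=1.\label{eq:parity}
\end{gather}
Equation \eqref{eq:split} follows the splitting idea of~\cite{DH}.

For a nontrivial model, take the algebra of finite unions of intervals $[\alpha,\beta)$ of $\mathbb Q$, with rational or infinite endpoints. Let $s$ be translation by $1$, let $c=(-\infty,0)$, and let $d(y)=1$ for $y\ne0$. For $y\neq0$, choose $h(y)$ with $0<h(y)<y$. The argument of $d$ in \eqref{eq:parity} could vanish only for $y=\bigcup_{n\in\mathbb Z}[2n,2n+1)$, and this set is not in the algebra. So $E$ holds.

Now consider any nontrivial model of $E$. It is atomless by \eqref{eq:split}. Since the sequence $s^n(c)$ increases, the elements $e_n=s^{n+1}(c)\wedge\cmp s^n(c)$, for $n\in\mathbb Z$, are pairwise disjoint. Suppose that $y=\bigvee_n e_{2n}$ exists. Automorphisms preserve joins, so $s(y)=\bigvee_n e_{2n+1}$ and $s^2(y)=y$. Also $y\wedge s(y)=0$ and $e_0\le y$. Then \eqref{eq:parity} gives $d(0)=1$, a contradiction. So the model is not $\sigma$-complete.

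By Theorem~\ref{thm:interpretation}, $\RmbC(Ax)+\psi_E$ is paraconsistent, and every witness has a nonzero principal ideal that is atomless and not $\sigma$-complete. The witness is therefore neither atomic nor $\sigma$-complete. Take $\psi=\hat\psi_E$. The formula $(p\wedge\neg p)\to p'$ is valid in every powerset BALFI for the logic, but it is not a theorem.
\end{proof}

\subsection{Powerset witnesses and second-order logic}

The next lemma is the standard translation of first-order sentences into equations~\cite{McK}. We include the proof because we need to keep track of powersets.

\begin{lemma}\label{lem:skolem}
From a first-order sentence $\Theta$ about Boolean algebras with additional operations, one can compute a finite set $E$ of equations with the following properties.
\begin{enumerate}
\item[(i)] Every nontrivial model of $\Theta$ expands to a model of $E$.
\item[(ii)] If $E$ has a model on $\wp(X)$ with $X\neq\emptyset$, then $\Theta$ has a model on $\wp(Y)$ for some nonempty $Y\subseteq X$.
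\end{enumerate}
\end{lemma}

\begin{proof}
Adding Skolem functions, we may assume that $\Theta$ is $\forall\bar y\,\theta$ with $\theta$ quantifier-free. Add a unary operation $d$. Turn $\theta$ into a term $\theta^d$ by replacing each $s=s'$ with $\cmp d(s\oplus s')$ and the connectives with Boolean operations. Let $E$ consist of
\[
\theta^d=1,\qquad d(0)=0,\qquad y\le d(y),\qquad d(y\wedge d(z))=d(y)\wedge d(z),
\]
and, for each other non-Boolean operation $f$,
\[
f(y_1\wedge d(z),\dots,y_n\wedge d(z))\wedge d(z)=f(y_1,\dots,y_n)\wedge d(z).
\]
For (i), put $d(y)=1$ for $y\ne0$.

For (ii), choose an atom $w$ and put $Y=d(w)$, so that $Y\neq\emptyset$. Equip $\wp(Y)$ with the operations $f(\bar y)\wedge Y$, including $d(y)\wedge Y$. By $E$, the map $y\mapsto y\wedge Y$ is a surjective homomorphism, so $\wp(Y)$ satisfies $E$. Let $0\ne y\le Y$. Then
\[
d(w\wedge d(y))=Y\wedge d(y)\ge y\neq0 .
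\]
Hence $w\wedge d(y)\neq0$, so $w\le d(y)$, and the same equation gives $Y=Y\wedge d(y)$. Thus, in $\wp(Y)$, the operation $d$ sends $0$ to $0$ and every other element to the top. Therefore $\theta^d=1$ expresses $\Theta$ there.
\end{proof}

\begin{theorem}\label{thm:second-order}
From a sentence $\Phi$ of pure second-order logic one can compute a theorem $\psi$ of Cila with the following property. For every subset $Ax$ of $\mathcal A_1$, $\mathcal A_2$ or $\mathcal A_3$, the logic $\RmbC(Ax)+\psi$ is paraconsistent, and it has a powerset witness if and only if $\Phi$ has an infinite model under the standard semantics.
\end{theorem}

\begin{proof}
Add a binary operation $\pi$ to the language of Boolean algebras. Let $\Phi^*$ say that there are at least two atoms, that $\pi$ maps ordered pairs of atoms injectively to atoms, and that the following translation of $\Phi$ holds. Individual variables range over atoms, tuples are coded by iterating $\pi$, and relation variables range over all elements. Then $\wp(Y)$ expands to a model of $\Phi^*$ if and only if $Y$ is an infinite model of $\Phi$.

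Let $\Theta$ say that either there are no atoms or $\Phi^*$ holds. Take $E$ from Lemma~\ref{lem:skolem}, and let $\psi=\hat\psi_E$. A nontrivial atomless algebra satisfies $\Theta$, so the logic is paraconsistent.

If $\Phi$ has an infinite model $Y$, then Theorem~\ref{thm:interpretation}(c) gives a witness on $\wp(Y)\times\wp(\Omega)$, which is isomorphic to a powerset algebra. Conversely, a powerset witness gives a nontrivial powerset model of $E$, by Theorem~\ref{thm:interpretation}(b). By Lemma~\ref{lem:skolem}(ii), some $\wp(Y)$ with $Y\neq\emptyset$ carries a model of $\Theta$. It has atoms, so it satisfies $\Phi^*$.
\end{proof}

Pure second-order logic can express that the domain has cardinality $\aleph_1$, that it has cardinality $2^{\aleph_0}$, and that its cardinality is strongly inaccessible~\cite[Chapter~5]{Sha}. Taking for $\Phi$ the conjunction of the first two statements, or the third, we obtain the following.

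\begin{corollary}\label{cor:CH}
Let $Ax$ be a subset of $\mathcal A_1$, $\mathcal A_2$ or $\mathcal A_3$. One paraconsistent extension of $\RmbC(Ax)$ by a single axiom has a powerset witness if and only if the continuum hypothesis holds. Another has a powerset witness if and only if there is a strongly inaccessible cardinal.
\end{corollary}

\section{A lower bound for finite witnesses}\label{sec:finite}

The witnesses of Section~\ref{sec:interpretation} are infinite, as they must be in the presence of $(\ax{ce})$ and $(\ax{cf})$. We now give a second construction, which preserves finiteness. It also validates $(\ca\wedge)$ together with $(\ax{ci})$ and $(\ax{cl})$, because its non-classical elements can be written as meets in very few ways.

\begin{theorem}\label{thm:finite}
From a semigroup quasi-identity $q$ one can compute a one-variable formula $\chi_q$, valid in $K$, with the following properties.
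\begin{enumerate}
\item[(a)] If $q$ is valid, then $\RmbC+\chi_q$ is explosive.
\item[(b)] If $q$ fails in a semigroup $S$, then $\RmbC(\mathcal A_4)+\chi_q$ has a witness, which is finite if $S$ is finite.
\end{enumerate}
Hence, for $Ax\subseteq\mathcal A_4$, the set $\Par(Ax)$ is $\Pi^0_1$-complete. Moreover, no decidable set contains all $\psi$ for which $\RmbC(Ax)+\psi$ is explosive and omits all $\psi$ for which it has a finite witness. Both statements hold already for one-variable theorems of Cila.
\end{theorem}

\begin{proof}
Let $q$ be as in \eqref{eq:q}. Define the terms
\begin{gather*}
\mu(x)=x\wedge\Box\neg x,\qquad T(x)=\mu(\cmp x),\qquad \Lambda(x)=t(\cmp x)\vee t(\cmp T(x)),\\
G_j(x)=T\bigl(\mu(\cmp(x\vee T^j(x)))\bigr)\qquad(1\le j\le m+1).
\end{gather*}
For a word $z=g_{j_1}\cdots g_{j_n}$, let $G_z(x)=G_{j_n}(\cdots G_{j_1}(x)\cdots)$. Put $\rho(p)=G_{m+1}(\mu(p))$. The formula $\chi_q$ consists of
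\begin{gather}
\neg1=0,\qquad\quad G_{u_i}(\mu(p))=G_{v_i}(\mu(p))\quad(1\le i\le l),\label{eq:rel}\\
t(p)\le\Lambda\bigl(G_u(\rho(p))\wedge\cmp G_v(\rho(p))\bigr).\label{eq:kill}
\end{gather}
In $K$, both $\mu$ and $t$ vanish, so $\chi_q$ is valid there.

\medskip
(a) Let $\mathbf A$ validate $\chi_q$, and let $Z$ be the range of $\mu$. Each $G_j$ maps $Z$ into $Z$. By \eqref{eq:rel}, these maps satisfy the premises of $q$ in the semigroup of self-maps of $Z$. Hence $G_u$ and $G_v$ agree on $Z$, and \eqref{eq:kill} gives $t(a)\le\Lambda(0)$ for all $a$. From $\neg1=0$ and $\neg0=1$ we get $t(1)=0$ and $T(0)=\mu(1)=0$. So $\Lambda(0)=0$.

\medskip
(b) Suppose that $q$ fails at $\bar g_1,\dots,\bar g_m\in S$. Let $N=4m+5$ and $W=S^1\times\mathbb Z/N\mathbb Z$. For $w=(s,i)$, write
\[
w+n=(s,i+n),\qquad w^j=(s\bar g_j,i)\ \ (1\le j\le m),\qquad w^{m+1}=(1,i).
\]
Call the sets $W\setminus\{w\}$ and $W\setminus\{w,w+2j\}$, with $1\le j\le m+1$, \emph{special}. Since $N>4m+4$, a set of the second kind determines $w$ and $j$. Define $\Box$ on $\wp(W)$ by
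\[
\begin{array}{c|c}
X & \Box X\\\hline
W\setminus\{w\} & \{w+1\}\\
W\setminus\{w,w+2j\} & \{w^j-3\}\\
\text{non-special} & X
\end{array}
\]
and put $\neg X=\cmp\Box X$ and $\con X=\cmp t(X)$. The points $w^j-3$ and $w^j-2$ differ from $w$ and $w+2j$ in their second coordinates. In particular, $\Box X\subseteq X$ for all $X$, so we have a BALFI. Its non-classical elements are the special sets.

\medskip\noindent
\textbf{Fact 1:} This BALFI belongs to $\mathsf{BI}(\mathcal A_4)$.

\smallskip\noindent
\emph{Proof of Fact 1:} For special $X$, the set $\con X$ is either $\{w,w+1\}$ or a three-element set. Neither it nor its complement is special. For other $X$, we have $t(X)=\emptyset$, and neither $\emptyset$ nor $W$ is special. So Lemma~\ref{lem:ciw} gives all axioms of $\mathcal A_4$ except $(\ca\wedge)$.

That axiom says $t(Y\cap Y')\subseteq t(Y)\cup t(Y')$. It is trivial unless $Y\cap Y'$ is special and different from both $Y$ and $Y'$. In that case $Y,Y'$ are $W\setminus\{w\}$ and $W\setminus\{w+2j\}$ for some $w,j$. The pairs $\{w,w+1\}$ and $\{w+2j,w+2j+1\}$ are disjoint, so $t(Y)\cup t(Y')=W$. This proves Fact 1.

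\medskip\noindent
\textbf{Fact 2:} This BALFI validates $\chi_q$.

\smallskip\noindent
\emph{Proof of Fact 2:} Clearly $\neg W=\emptyset$. If $X$ is not special, then $\mu(X)=\emptyset$. If $X$ is special with $\Box X=\{w'\}$, then $\Box\neg X=\{w'+1\}$. Hence
\[
\mu(W\setminus\{w\})=\{w+2\},\qquad \mu(W\setminus\{w,w+2j\})=\{w^j-2\}.
\]
It follows that
\[
T(\{w\})=\{w+2\},\qquad G_j(\{w\})=\{w^j\},\qquad \Lambda(\{w\})=W,\qquad G_j(\emptyset)=\emptyset .
\]
Every value of $\mu$ is empty or a singleton. On singletons, $G_z$ multiplies the first coordinate on the right by the value $\bar z$ of $z$ in $S$. This gives \eqref{eq:rel}.

Inequality \eqref{eq:kill} is trivial for non-special $X$. For special $X$, we have $\rho(X)=\{(1,i)\}$ for some $i$. The maps $G_u$ and $G_v$ send this set to $\{(\bar u,i)\}$ and $\{(\bar v,i)\}$, which are different. So the right-hand side of \eqref{eq:kill} is $W$. This proves Fact 2.

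\medskip
The final assertions follow from (a), (b), Theorem~\ref{thm:word} and Lemma~\ref{lem:disguise}.
\end{proof}

\begin{corollary}\label{cor:bound}
Let $Ax\subseteq\mathcal A_4$. There is no computable function $\beta$ such that, for every one-variable formula $\psi$ of length $n$, if $\RmbC(Ax)+\psi$ has a finite witness, then it has one with at most $\beta(n)$ elements.
\end{corollary}

\begin{proof}
Such a function would make the existence of a finite witness decidable. This would give a separation excluded by Theorem~\ref{thm:finite}.
\end{proof}

\section{Decidable cases and the subsystems of Cila}\label{sec:classification}

We use two BALFIs from~\cite{CM}, both on the Boolean algebra $\{0,a,b,1\}$:
\[
\mathbf B_2:\ \begin{array}{|c|c|c|}\hline x&\neg x&\con x\\\hline 0&1&1\\ a&1&b\\ b&a&1\\ 1&0&1\\\hline\end{array}
\qquad\qquad
\mathbf B_4:\ \begin{array}{|c|c|c|}\hline x&\neg x&\con x\\\hline 0&1&1\\ a&1&0\\ b&1&0\\ 1&0&1\\\hline\end{array}
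\]
The algebra $\mathbf B_4$ is a witness for $\RC$~\cite{CM}. The algebra $\mathbf B_2$ is a witness for $\RmbC(\ax{ci},\ca\wedge,\ca\vee)$. For the two propagation axioms, note that $a$ is its only element with $\con a\ne1$, and that $a$ is neither a meet nor a join of two other elements. Validity in either algebra is \textsf{coNP}-complete, since the algebra is finite and its valid Boolean formulas are the classical tautologies.

\subsection{The logic $\RC$}

\begin{theorem}\label{thm:RC}
Every witness for $\RC$ has $\mathbf B_4$ as a homomorphic image of a subalgebra. Hence an extension of $\RC$ by any set of axioms is paraconsistent if and only if $\mathbf B_4$ validates those axioms. For a single axiom, this problem is \textsf{coNP}-complete.
\end{theorem}

\begin{proof}
Work in a witness, and write $\inc x=\cmp\con x$. By $(i2)$, $\inc x\le\neg\con x\le\neg x$. Since also $t(x)\le\inc x$, we get
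\begin{equation}\label{eq:neg}
\neg x=\cmp x\vee\inc x .
\end{equation}
By $(\ax a_\circ)$, $\con1=\con\con\con0=1$. So $\neg1=0$, and $(\ax a_\neg)$ gives $\con0=1$. Applying $(\ca\to)$ to $x\to0$ and to $\cmp x\to0$ yields $\inc\cmp x=\inc x$. We also have $\inc(x\# y)\le\inc x\vee\inc y$ and $\inc\inc x=\inc\con x=0$.

By \eqref{eq:neg} and $(\ax{cf})$,
\[
\inc(x\wedge\con x)=\inc\neg x\le\neg\neg x\le x .
\]
Replacing $x$ by $\cmp x$ gives $\inc(\cmp x\wedge\con x)\le\cmp x$. But $x\wedge\con x$ is a Boolean combination of $\con x$ and $\cmp x\wedge\con x$, so $\inc(x\wedge\con x)\le\cmp x$ as well. Therefore $\inc(x\wedge\con x)=0$.

Choose a non-classical $x$. Put $e=\inc x$, which is nonzero, and put $a=x\wedge e$ and $b=\cmp x\wedge e$. Then $\inc a\le\inc x\vee\inc e=e$. Since $x=a\vee(x\wedge\con x)$, we also have $e\le\inc a$. Thus $\inc a=e$, and symmetrically $\inc b=e$. In particular, $a$ and $b$ are nonzero.

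The Boolean subalgebra generated by $a$ and $b$ consists of $0,e,\cmp e,1$, on which $\inc$ is $0$, and of $a,b,\cmp a,\cmp b$, on which $\inc$ is $e$. By \eqref{eq:neg}, it is closed under $\neg$ and $\con$. The map $y\mapsto y\wedge e$ is a homomorphism from it onto $\mathbf B_4$, with $e$ as the top element.

The remaining claims follow because validity passes to subalgebras and homomorphic images, and because $\mathbf B_4$ is itself a witness.
\end{proof}

\begin{remark}
Deleting $(i2)$ from the axioms of $\RC$ leaves a subset of $\mathcal A_2$. So without this one axiom, the problem is $\Pi^0_1$-complete instead of \textsf{coNP}-complete.
\end{remark}

\subsection{The subsystems of Cila}

\begin{lemma}\label{lem:B2}
Every witness for $\RmbC(\ax{ci},\ca\vee)$ has a subalgebra isomorphic to $\mathbf B_2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ciw}, $\con y=\cmp t(y)$, and every $\con y$ is classical. In particular, $1=\con0$ is classical. Let $a=t(x)\ne0$. Since $x=a\vee\Box x$, axiom $(\ca\vee)$ gives $a\le t(a)\vee t(\Box x)$. As $\Box x$ is disjoint from $a$, we get $t(a)=a$. Hence $\neg a=1$, and $a\neq1$. Finally, $b=\cmp a=\con x$ is classical. So $\{0,a,b,1\}$ is a copy of $\mathbf B_2$.
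\end{proof}

\begin{lemma}\label{lem:triple}
The logics $\RmbC(\ax{ci},\ax{cf},\ca\wedge)$ and $\RmbC(\ax{cl},\ax{cf},\ca\wedge)$ are explosive.
\end{lemma}

\begin{proof}
In a model of either logic, $\con x=\cmp t(x)$. If $y$ is classical, then $\neg\cmp y=\neg\neg y\le y$, so $\cmp y$ is classical. With $(\ca\wedge)$, the classical elements therefore form a Boolean subalgebra. By Lemma~\ref{lem:ciw}, this subalgebra contains both $t(x)$ and $\con x$. Since $\Box x=x\wedge\con x$, axiom $(\ca\wedge)$ gives $t(\Box x)\le t(x)\vee t(\con x)=t(x)$. But $t(\Box x)\le\Box x$, which is disjoint from $t(x)$. So $\Box x$ is classical, and hence so is $x=\Box x\vee t(x)$.
\end{proof}

\begin{theorem}[Classification]\label{thm:cila}
Let $Ax\subseteq\mathcal C=\{\ax{ci},\ax{cl},\ax{cf},\ca\wedge,\ca\vee,\ca\to\}$.
\begin{enumerate}
\item[(i)] If $Ax$ is contained in $\{\ax{ci},\ax{cl},\ax{cf}\}$, in $\{\ax{ci},\ax{cl},\ca\wedge\}$ or in $\{\ax{cf},\ca\wedge,\ca\vee,\ca\to\}$, then $\Par(Ax)$ is $\Pi^0_1$-complete. There are $25$ such sets.
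\item[(ii)] If $Ax$ is $\{\ax{ci},\ca\vee\}$ or $\{\ax{ci},\ca\wedge,\ca\vee\}$, then $\Par(Ax)$ is the set of formulas valid in $\mathbf B_2$, and it is \textsf{coNP}-complete.
\item[(iii)] For the other $37$ sets, $\RmbC(Ax)$ is explosive, so $\Par(Ax)$ is empty.
\end{enumerate}
\end{theorem}

\begin{proof}
The three sets in (i) are contained in $\mathcal A_1$, $\mathcal A_4$ and $\mathcal A_2$, respectively. So Theorems~\ref{thm:undecidable} and~\ref{thm:finite} apply. There are $16$ subsets that contain neither $(\ax{ci})$ nor $(\ax{cl})$. For each of the three nonempty subsets of $\{\ax{ci},\ax{cl}\}$, case (i) allows us to add nothing, $(\ax{cf})$ or $(\ca\wedge)$. This gives $25$ sets.

Item (ii) follows from Lemma~\ref{lem:B2}.

A set outside (i) contains $(\ax{ci})$ or $(\ax{cl})$. It also contains $(\ca\to)$, or $(\ca\vee)$, or both $(\ax{cf})$ and $(\ca\wedge)$. The pairs $(\ax{ci},\ca\to)$, $(\ax{cl},\ca\to)$ and $(\ax{cl},\ca\vee)$ are explosive by~\cite{CM}. Sets with both $(\ax{cf})$ and $(\ca\wedge)$ are covered by Lemma~\ref{lem:triple}. Outside (ii), only $\{\ax{ci},\ax{cf},\ca\vee\}$ remains. A witness for it would contain $\mathbf B_2$, by Lemma~\ref{lem:B2}. But $\neg\neg b=1$ in $\mathbf B_2$, so $(\ax{cf})$ would fail.
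\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Whether the classification of~\cite{CM} extends to arbitrary axioms depends sharply on the base. Over $\RC$, and over two subsystems of Cila with replacement, a four-element algebra decides everything. Over the other $25$ paraconsistent subsystems, no algorithm decides which theorems of Cila can be added.

The two kinds of witnesses used in~\cite{CM} have limits as well. Over subsets of $\mathcal A_4$, finite witnesses admit no computable size bound. Over subsets of $\mathcal A_1$, $\mathcal A_2$ and $\mathcal A_3$, powerset witnesses may be absent altogether, or their existence may depend on set theory.

Several questions are left open. We have not determined the complexity of $\Par(Ax)$ for all $2^{14}$ sets of principal axioms. For instance, $\{\ax{ciw},\ca\wedge,\ca\vee\}$ is not covered. Theorem~\ref{thm:finite} does not apply to bases that contain $(\ax{cf})$ or $(\ax{ce})$, and it would be interesting to have a version of Corollary~\ref{cor:bound} for $\RmbC(\ax{ci},\ax{cl},\ax{cf})$. Finally, the axiom in Theorem~\ref{thm:atomless} was built for the purpose. We do not know whether some extension by principal axioms alone is incomplete for neighborhood semantics.

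\begin{thebibliography}{99}

\bibitem{CC} W.~Carnielli and M.~E. Coniglio. \emph{Paraconsistent Logic: Consistency, Contradiction and Negation}. Springer, 2016.

\bibitem{CCF} W.~Carnielli, M.~E. Coniglio and D.~Fuenmayor. Logics of Formal Inconsistency enriched with replacement: an algebraic and modal account. \emph{Review of Symbolic Logic} 15 (2022), 771--806.

\bibitem{CZ} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{CFT} M.~E. Coniglio, M.~Figallo and R.~R. Testa. Paraconsistent belief revision: a replacement-enriched LFI for epistemic entrenchment. arXiv:2412.06117.

\bibitem{CM} M.~E. Coniglio and H.~F. Mallea. Self-extensional logics of formal inconsistency: Decidability and limits for paraconsistency. arXiv:2608.28443, 2026.

\bibitem{DH} Y.~Ding and W.~H. Holliday. Another problem in possible world semantics. In \emph{Advances in Modal Logic}, vol.~13, College Publications, 2020, 149--168.

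\bibitem{Gur} Y.~Gurevich. The word problem for certain classes of semigroups (in Russian). \emph{Algebra i Logika} 5 (1966), no.~5, 25--35.

\bibitem{GL} Y.~Gurevich and H.~R. Lewis. The word problem for cancellation semigroups with zero. \emph{Journal of Symbolic Logic} 49 (1984), 184--191.

\bibitem{KW} M.~Kracht and F.~Wolter. Normal monomodal logics can simulate all others. \emph{Journal of Symbolic Logic} 64 (1999), 99--138.

\bibitem{Mak} D.~Makinson. Some embedding theorems for modal logic. \emph{Notre Dame Journal of Formal Logic} 12 (1971), 252--254.

\bibitem{McK} R.~McKenzie. On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model. \emph{Journal of Symbolic Logic} 40 (1975), 186--196.

\bibitem{Post} E.~L. Post. Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic} 12 (1947), 1--11.

\bibitem{Sha} S.~Shapiro. \emph{Foundations without Foundationalism: A Case for Second-Order Logic}. Oxford University Press, 1991.

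\bibitem{Th72} S.~K. Thomason. Semantic analysis of tense logics. \emph{Journal of Symbolic Logic} 37 (1972), 150--158.

\bibitem{Th75} S.~K. Thomason. Reduction of second-order logic to modal logic. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 21 (1975), 107--114.

\bibitem{Ven} Y.~Venema. Atomless varieties. \emph{Journal of Symbolic Logic} 68 (2003), 607--614.

\end{thebibliography}

\end{document}
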